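# Extended formulations for the comb inequalities tight at a tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a tour $\bar x$ on $n$ vertices, a primal cutting plane algorithm for the symmetric travelling salesman problem uses only inequalities that are tight at $\bar x$. We ask whether the comb inequalities of this kind can all be imposed at once, by a small linear program that is valid for all tours but may depend on $\bar x$ and have extra variables.

For *simple* combs we give such a program with $O(n^5)$ inequalities. Once teeth with two vertices on each side of the handle are added, every such program has $2^{\Omega(n)}$ inequalities, and there is no semidefinite program of polynomial size either. We also consider the cone defined by the degree equations and the tight non-negativity, subtour and comb inequalities, for any class of combs given by a downward closed set of tooth shapes. This cone has a linear extended formulation of polynomial size if and only if all permitted teeth are simple and have at most four vertices.

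**Key words:** Travelling salesman problem, primal separation, comb inequalities, extended formulations, radial cones.

## 1 Introduction

There are two common ways to impose exponentially many inequalities in a linear program. One can generate them on demand with a separation algorithm, or one can imply them all by a small system with extra variables, called an *extended formulation*. Separation algorithms often lead to such formulations (Martin 1991), but not always. Rothvoss (2017) showed that the perfect matching polytope requires exponential size. Avis and Tiwary (2017) deduced the same for the 2-matching inequalities of the symmetric travelling salesman problem (STSP).

Letchford and Lodi (2003) studied *primal* separation, in which the violated inequality must be tight at a given tour $\bar x$. They found that this restriction simplifies the treatment of subtour elimination constraints, 2-matching inequalities and simple comb inequalities. (The last algorithm handles a superclass of the simple combs; see Fleischer et al. 2006.) Their list ends with the simple combs. We show that there is a real boundary at that point, by asking whether all the primal separation calls at $\bar x$ can be replaced by a single linear program.

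> **The primal formulation problem for a class $\mathcal F$ of inequalities:** *Given a tour $\bar x$, find a linear system of polynomial size, possibly with extra variables, whose projection contains every tour and satisfies every member of $\mathcal F$ that is tight at $\bar x$.*

Together with the tight constraints of the subtour polytope, such a system proves the optimality of $\bar x$ for every cost vector for which that polytope and the whole of $\mathcal F$ do so.

Recall that a *comb* consists of a handle $H$ and an odd number $p\ge3$ of disjoint teeth, each divided by $H$ into two non-empty *halves* (Grötschel and Padberg 1979). A tooth has *shape* $(a,b)$ if its halves have sizes $a\le b$, and it is *simple* if $a=1$. Let $\Sigma$ be a fixed non-empty set of shapes that is closed under making halves smaller. Then either $(2,2)\in\Sigma$, or $\Sigma$ equals
$$\Sigma_b=\{(1,t):t\le b\}$$
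for some $1\le b\le\infty$. The set $\Sigma_1$ gives the 2-matching inequalities and $\Sigma_\infty$ gives the simple combs.

Let $P_\Sigma$ be the subtour polytope strengthened by all combs whose teeth have shapes in $\Sigma$. Keeping only the constraints that are tight at $\bar x$ gives the *radial cone*
$$K_\Sigma=\bar x+\operatorname{cone}(P_\Sigma-\bar x).$$
By a *relaxation* we mean any convex set containing all tours. We prove the following bounds on the size of linear extended formulations.

| Permitted shapes | Smallest for a relaxation inside $K_\Sigma$ | Smallest for $K_\Sigma$ itself |
|---|---|---|
| $\Sigma_b$, $b\le3$ | $O(n^4)$ | $O(n^4)$ |
| $\Sigma_b$, $4\le b\le\infty$ | $O(n^5)$ | $2^{\Theta(n)}$ |
| $(2,2)\in\Sigma$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Wherever the table has an exponential entry, we also exclude semidefinite formulations of polynomial size. No complexity assumption is used. The last row is the main result. It covers every class of valid inequalities containing those combs, so passing to a superclass, which succeeds for simple combs, cannot help there.

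Section 2 fixes notation and quotes the lower bounds that we use. Sections 3 and 4 establish the two columns of bounds in turn, and Sect. 5 concludes.

The closest earlier work is that of Ventura and Eisenbrand (2003), who gave compact formulations for the radial cones of the perfect matching polytope, and of Walter and Weltge (2019), who ruled them out for the odd-cut polyhedron. Our upper bound carries the former approach over to simple combs. Our main lower bound strengthens the exponential bound of Avis and Tiwary (2017) for the comb polytope, since it needs only combs that are tight at one common tour. Their bound rests on 2-matching inequalities, which the first row shows to be insufficient here. Finally, Finet and Drouin-Touchette (2026) proved that standard comb separation is $\mathcal{NP}$-hard, even with shapes $(1,1)$ and $(2,2)$ only. They point out that their theorem does not automatically extend to superclasses.

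## 2 Combs and slack matrices

Let $V=\{1,\dots,n\}$ with $n\ge8$, and let $E$ be the edge set of the complete graph on $V$. Tours are identified with their incidence vectors. We assume that $\bar x$ visits $1,\dots,n$ in order, and we read vertex numbers modulo $n$. An *interval* of a tour is a non-empty proper subset of $V$ that the tour visits consecutively. If no tour is named, $\bar x$ is meant.

We write $E(A:B)$ for the set of edges between disjoint sets $A$ and $B$, and $x(A:B)$ for $x(E(A:B))$. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$. For $\emptyset\ne S\subsetneq V$, define the affine function
$$s(S)=|S|-1-x(E(S)).$$
The subtour polytope $P$ is given by the degree equations $x(\delta(v))=2$ and the inequalities $x_e\ge0$ and $s(S)\ge0$. The degree equations imply $2s(S)=x(\delta(S))-2$. At a tour, $s(S)$ vanishes exactly when $S$ is an interval of that tour.

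We regard the handle of a comb as a colouring, with colour 1 on $H$ and colour 0 elsewhere. An edge is *mixed* if its ends have different colours. Let tooth $T_j$ have halves $A_j,B_j$, and let $F$ be the set of mixed edges that lie in no tooth. Following Letchford (2000), we write the comb inequality as
$$\Phi:=\sum_{j=1}^p\big(s(A_j)+s(B_j)+s(T_j)\big)+x(F)\ \ge\ 1.\tag{1}$$
This agrees with the usual form, because the degree equations give
$$\Phi=x(\delta(H))+\sum_{j=1}^p x(\delta(T_j))-3p.\tag{2}$$
Exchanging the two colours does not change $\Phi$.

Call an affine function with integer coefficients *odd* if its constant term is odd and the edges with odd coefficients form a cut, possibly empty. An odd function takes an odd value at every tour. The function $\Phi$ in (1) is odd.

A comb is *tight* if $\Phi(\bar x)=1$. All teeth of a tight comb but at most one are intervals, and these are determined by the tour edges they contain. There are therefore at most $8^n$ tight combs, which gives the exponential upper bounds in the table.

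For a convex set $Q$, let $\operatorname{xc}(Q)$ be the least number of inequalities in a linear extended formulation of $Q$. Let $\operatorname{sxc}(Q)$ be the least matrix order in a semidefinite one. We use the easy direction of the factorization theorems (Yannakakis 1991; Gouveia et al. 2013; Fiorini et al. 2015).

**Lemma 1.** *Take finitely many points $x^j\in Q$ and affine functions $\sigma_i$ that are non-negative on $Q$. The matrix $(\sigma_i(x^j))$ has non-negative rank at most $\operatorname{xc}(Q)+1$ and positive semidefinite (psd) rank at most $\operatorname{sxc}(Q)+1$.*

We also need four published results.

**(F1)** For even $k$, consider the matrix with entries $|M\cap\delta(Z)|-1$, where $Z$ is an odd vertex set and $M$ a perfect matching of the complete graph on $k$ vertices. It has non-negative rank $2^{\Omega(k)}$ (Rothvoss 2017).

**(F2)** The slack matrix of the correlation polytope has entries $f(\zeta)$, where $\zeta\in\{0,1\}^k$ and $f$ runs through a finite set of polynomials of degree at most two that are non-negative on $\{0,1\}^k$. It has non-negative rank $2^{\Omega(k)}$ (Fiorini et al. 2015) and psd rank $2^{\Omega(k^{2/13})}$ (Lee et al. 2015).

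**(F3)** Fix $f:\{0,1\}^m\to\mathbb R_+$ of sum-of-squares degree $d+2$. Consider the matrix with entries $f(\xi_I)$, where $\xi\in\{0,1\}^N$ and $\xi_I$ is its restriction to an $m$-element set $I$ of coordinates. It has psd rank $\Omega((N/\log N)^{d/4})$ (Lee et al. 2015).

**(F4)** For every $d\ge3$ there is an unsatisfiable system of linear equations modulo 2, each in three variables, with the following property. Some linear functional on the functions of degree at most $d$ on the cube maps 1 to 1, is non-negative on squares of functions of degree at most $d/2$, and vanishes on the indicator that any given equation is violated (Grigoriev 2001; Schoenebeck 2008).

## 3 Relaxations that imply the tight combs

### 3.1 Simple comb inequalities

We write a simple tooth as $(i,S)$, where $i$ is the *root* and the *body* $S$ is a non-empty proper subset of $V-i$. Its contribution to (1) is
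$$w(i,S)=s(S)+s(S+i)=2s(S)+1-x(i:S).\tag{3}$$
A *DP sum* is an odd function $\Psi$ written as a sum of terms $w(i,S)$ and $x_e$. Its teeth may overlap. At a tour it is odd and non-negative, so $\Psi\ge1$ is valid. These inequalities are essentially the simple domino-parity inequalities of Fleischer et al. (2006), and they include the simple combs.

To *switch* a tooth is to replace its body $S$ by $V\setminus(S+i)$. Under the degree equations this leaves $w(i,S)$ unchanged. By (3), it alters the set of edges with odd coefficients by $\delta(i)$, so a DP sum remains a DP sum.

The construction below uses the vertex splitting of Fleischer et al. (2006), applied to the candidate teeth identified by Letchford and Lodi (2003). As in Ventura and Eisenbrand (2003), there is one flow for each choice of the term that is non-zero at $\bar x$. Brandl and Schulz (2023) give related minimum-cut algorithms for primal separation of $\{0,\frac12\}$-cuts.

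**Theorem 1.** *For $1\le b\le\infty$ there is a relaxation $Q_b\subseteq K_{\Sigma_b}$ with*
$$\operatorname{xc}(Q_b)=O(n^4\min\{b,n\}).$$
*It is defined by the constraints of $P$ that are tight at $\bar x$, together with inequalities $\Psi\ge1$ in which $\Psi$ is a DP sum, $\Psi(\bar x)=1$, and every body has at most $b$ vertices.*

*Proof.* Call a tooth *allowed* if its body has at most $b$ vertices, possibly after switching. Build an undirected network whose nodes are the ordered pairs $(i,j)$ of distinct vertices. It has two kinds of edges.

- A *cross edge* joins $(i,j)$ to $(j,i)$. Its capacity is infinite if $\bar x_{ij}=1$, and is $x_{ij}$ otherwise.
- For $1\le t\le n-2$, a *chain edge* joins $(i,i+t)$ to $(i,i+t+1)$. Its capacity is $w(i,\{i+1,\dots,i+t\})$ if this tooth is allowed, and is infinite otherwise.

A *pivot* is a term $g$ of one of two types, and each pivot has its own copy of the network.

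- The term is $g=x_{i,i+1}$. We delete the corresponding cross edge and take its ends as source and sink.
- The term is $g=w(i,S)$, where the tooth is allowed and $S$ is an interval containing neither $i-1$ nor $i+1$. We delete the chain edges of $i$, merge the nodes $(i,j)$ with $j\in S$ into the source, and merge the other nodes $(i,j)$ into the sink.

At $\bar x$, each pivot equals 1 and each finite capacity equals 0.

Let $Q_b$ consist of the points that satisfy the constraints of $P$ tight at $\bar x$ and admit, for every pivot $g$, a flow of value at least $1-g$ in its network. There are $O(n^2\min\{b,n\})$ pivots and each network has $O(n^2)$ edges, which gives the size bound. The tight constraints of $P$ make the capacities non-negative. Hence the flows exist exactly when
$$\Psi:=g+\operatorname{cap}(C)\ge1\tag{4}$$
for every pivot $g$ and every source–sink cut $C$ of finite capacity.

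We first show that $\Psi$ is a DP sum. Let $\chi(i,j)\in\{0,1\}$ record the side of $C$ containing $(i,j)$, and put $h(i)=\chi(i,i-1)$. The number of terms $w(i,S)$ of $\Psi$ with $j\in S$ is congruent to $\chi(i,j)+h(i)$ modulo 2. Also, $x_{ij}$ is a term exactly when $\chi(i,j)\ne\chi(j,i)$. By (3), the coefficient of $x_{ij}$ is therefore congruent to $h(i)+h(j)$, so the odd coefficients form a cut. Since $\Psi(\bar x)=1$, the constant term is odd. Thus $Q_b$ contains all tours, and after switching it has the stated description.

Now take a tight comb with shapes in $\Sigma_b$, and switch each tooth $(i,S)$ with $i-1\in S$. Exactly one term of the resulting DP sum is non-zero at $\bar x$. By (3), a tooth with $i-1\notin S$ has value 0 at $\bar x$ exactly when $S$ is an interval starting at $i+1$. It has value 1 exactly when $S$ is an interval avoiding $i+1$. So the non-zero term is a pivot, and the other terms are finite capacities.

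Let $h$ be the indicator of one side of the cut formed by the odd coefficients. Put $\chi(i,j)=1-h(i)$ if $i$ is a root whose body contains $j$, and $\chi(i,j)=h(i)$ otherwise. The roots are distinct, so $\chi(i,j)\neq\chi(j,i)$ exactly when $\{i,j\}\in F$, and the chain edges cut by $\chi$ correspond to the teeth other than the pivot. Thus $\chi$ defines a source–sink cut for which (4) is the comb inequality. Hence $Q_b\subseteq K_{\Sigma_b}$. □

### 3.2 General comb inequalities

We now admit teeth of shape $(2,2)$. The key device is a block of eight vertices with two Hamiltonian paths. The end colours of one path are two arbitrary bits, and those of the other are 0 and the sum of these bits modulo 2. This lets $\bar x$ follow the partial sums of a bit string, while other tours have access to the individual bits. Each half of the block obeys a relation of the form $\alpha+\beta=\gamma+\delta$, which also underlies the ladder gadget of Finet and Drouin-Touchette (2026).

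Partition $\{1,\dots,k\}$ into *groups* of consecutive integers. Call $\zeta\in\{0,1\}^k$ *admissible* if its sum is odd on the last group and even on every other group. A *selection* $(U,M)$ consists of a union $U$ of groups that includes the last one, and a matching $M$ on $U$, not necessarily perfect.

**Lemma 2.** *Let $n\ge8k+4$. For each admissible $\zeta$ there is a tight comb $\Phi_\zeta$ with teeth of shapes $(1,1)$ and $(2,2)$, and for each selection there is a tour $x^{U,M}$, such that*
$$\Phi_\zeta(x^{U,M})=\sum_{\{i,j\}\in M}|\zeta_i-\zeta_j|+\sum_{i\in U\text{ unmatched}}\zeta_i\tag{5}$$
*for all admissible $\zeta$ and all selections $(U,M)$.*

*Proof.* The first $n-8k$ vertices form the *lead*. Colour them $0,1,1,0,\dots,0$ and make $\{1,2\}$ and $\{3,4\}$ teeth. Divide the remaining vertices into $k$ consecutive blocks of eight. In a block $v_1,\dots,v_8$, define the *straight* and *twisted* paths to be, respectively,
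$$v_1v_2v_3v_4v_5v_6v_7v_8\qquad\text{and}\qquad v_2v_1v_4v_3v_7v_8v_5v_6 .$$
Let $\pi_i=(\zeta_1+\dots+\zeta_i)\bmod2$, so that $\pi_0=0$ and $\pi_k=1$. Give block $i$ the following colours and teeth.

| $(\pi_{i-1},\pi_i)$ | Colours along straight path | Colours along twisted path | Teeth |
|---|---|---|---|
| $(0,0)$ | 0000 0000 | 0000 0000 | none |
| $(0,1)$ | 0011 1111 | 0011 1111 | $v_1v_2v_3v_4$ |
| $(1,0)$ | 1001 1100 | 0110 0011 | $v_1v_2,\ v_3v_4,\ v_5v_6v_7v_8$ |
| $(1,1)$ | 1001 1001 | 0110 0110 | $v_1v_2,\ v_3v_4,\ v_5v_6,\ v_7v_8$ |

On both paths, every tooth and every half is consecutive, and every mixed edge lies in a tooth. The straight path has end colours $\pi_{i-1}$ and $\pi_i$. The twisted path has colour 0 at $v_2$ and colour $\zeta_i$ at $v_6$.

Consider a tour that follows the lead in order and covers each block by one of its two paths. By (1), its value $\Phi_\zeta$ is the number of mixed edges that it uses between these pieces. For $\bar x$, the only such edge is $\{n,1\}$. Hence $\bar x$ has $p+1$ mixed edges in all, so $p$ is odd. The lead supplies two teeth, so $p\ge3$, and we have a tight comb.

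Given $(U,M)$, cover $V$ by the following paths:

- the lead;
- for each group outside $U$, the straight paths of its blocks joined in order;
- for each $\{i,j\}\in M$, the twisted paths of blocks $i$ and $j$, joined at their vertices $v_6$;
- for each unmatched $i\in U$, the twisted path of block $i$, directed from $v_2$ to $v_6$.

Paths of the first three kinds have colour 0 at both ends. For the second kind, this is because all groups but the last have even sum. A path of the fourth kind runs from colour 0 to colour $\zeta_i$.

Concatenate all the paths cyclically in a fixed order. The resulting tour does not depend on $\zeta$, and its mixed edges between pieces are counted by the right-hand side of (5). □

**Theorem 2.** *If a relaxation $Q$ satisfies every comb inequality that is tight at $\bar x$ and has teeth of shapes $(1,1)$ and $(2,2)$ only, then $\operatorname{xc}(Q)=2^{\Omega(n)}$.*

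*Proof.* Take the largest even $k$ with $8k+4\le n$, and use a single group. The admissible vectors are the incidence vectors of the odd sets $Z$. For a perfect matching $M$, equation (5) gives
$$\Phi_\zeta(x^{U,M})-1=|M\cap\delta(Z)|-1 .$$
Apply Lemma 1 and (F1). □

Thus the combs tight at a single tour reproduce *all* the odd-set inequalities for perfect matchings on about $n/8$ vertices. With several groups we can encode systems of parity equations, and this handles semidefinite formulations.

**Theorem 3.** *Under the hypothesis of Theorem 2, $\operatorname{sxc}(Q)=n^{\omega(1)}$.*

*Proof.* Take a system as in (F4), with $m$ variables. As it is unsatisfiable, some set $\mathcal E$ of its equations sums to $0=1$ modulo 2. Let $f$ be the number of violated equations in $\mathcal E$, minus one. Then $f\ge0$ on $\{0,1\}^m$, but the functional in (F4) maps $f$ to $-1$. We can therefore make the sum-of-squares degree of $f$ as large as we please. Fix such an $f$, and denote this degree by $d+2$.

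For each of the $2\binom N3$ possible equations $\xi_a+\xi_b+\xi_c\equiv\beta$ in $N$ variables, create a group of five positions. Add a last group with one position. Given $\xi\in\{0,1\}^N$, fill the group of each equation with
$$\xi_a,\quad \xi_b,\quad \xi_c,\quad \beta,\quad (\xi_a+\xi_b+\xi_c+\beta)\bmod 2,$$
and put 1 in the last position. This defines an admissible $\zeta$. The fifth entry of a group indicates whether its equation is violated.

Given an $m$-element set $I$, rewrite $\mathcal E$ in the variables indexed by $I$. Let $U$ consist of the groups of these equations and the last group. Because the equations sum to $0=1$, each variable occupies an even number of positions of $U$, and so does the constant 1. Let $M$ pair up the positions holding the same variable, and those holding the constant 1.

The matched pairs contribute nothing to (5). The unmatched positions hold either the constant 0 or a violation indicator. Therefore
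$$\Phi_\zeta(x^{U,M})-1=f(\xi_I).$$
We can take $N=\Theta(n^{1/3})$. Lemma 1 and (F3) then give $\operatorname{sxc}(Q)=\Omega((n^{1/3}/\log n)^{d/4})$, and $d$ can be arbitrarily large. □

If $(2,2)\in\Sigma$, both theorems apply to every relaxation inside $K_\Sigma$, including $K_\Sigma$ itself.

## 4 The radial cone for simple combs

The formulation in Theorem 1 uses DP sums that need not be combs. We now determine when these make it strictly stronger than $K_{\Sigma_b}$.

### 4.1 Teeth with at most four vertices

The next lemma is proved by uncrossing. Related structural results on domino-parity inequalities are due to Naddef and Wild (2003) and Boyd et al. (2007). Here we must also keep the teeth simple and prevent their bodies from growing.

**Lemma 3.** *Let $x^*\in P$, and let $\Psi$ be a DP sum with $\Psi(x^*)<1$ whose bodies have at most $b\le3$ vertices. Then one can find in polynomial time a comb with shapes in $\Sigma_b$ that is violated by $x^*$.*

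*Proof.* Write $\simeq$ for equality up to an integer combination of the functions $2-x(\delta(v))$. When the sets to which $s$ is applied are non-empty and proper, we have
$$s(X)+s(Y)=s(X\cap Y)+s(X\cup Y)+x(X\setminus Y:Y\setminus X),\tag{6}$$
$$s(X)+s(Y)\simeq s(X\setminus Y)+s(Y\setminus X)+x(X\cap Y:V\setminus(X\cup Y)).\tag{7}$$
Replacing a left-hand side by the right-hand side preserves oddness and the value at $x^*$. Cancelling two equal terms preserves oddness and does not increase that value. Singletons may be dropped, since $s(\{v\})=0$.

We use these operations to reduce the total size of the bodies, keeping each of size at most $b$, until $\Psi$ is a comb. Repeated edge terms are always cancelled in pairs, so the edge terms have the form $x(F)$.

*Step 1: overlapping teeth.* Let $(i,S)$ and $(j,S')$ be two teeth, and put $T=S+i$ and $T'=S'+j$. Call them *nested* if $T'\subseteq S$ or $T\subseteq S'$. Suppose that they meet but are not nested. Note that $|T\cup T'|\le7<n$. We transform the four sets $S,T,S',T'$.

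Suppose first that $i=j$. If the bodies are disjoint, (7) turns $T,T'$ into $S,S'$. Otherwise (6) turns each of the pairs $T,S'$ and $S,T'$ into $S\cap S',\,T\cup T'$. In both cases all four sets cancel.

Suppose next that $i\ne j$, that $S,S'$ are incomparable under inclusion, and that $T,T'$ are incomparable. Put $B=S\setminus T'$ and $C=S'\setminus T$, and apply (7) to both pairs.

- If $j\notin S$ and $i\notin S'$, we get the smaller teeth $(i,B)$ and $(j,C)$.
- If $j\in S$ and $i\in S'$, we get the smaller teeth $(j,B)$ and $(i,C)$.
- Otherwise, by symmetry, $j\in S$ and $i\notin S'$. We get $B+i,\ B+j,\ C,\ C$. The last two cancel, and (7) turns the first two into singletons.

In the remaining case $i\ne j$ and, by symmetry, $S'\subseteq S$ or $T'\subseteq T$. Only one of these holds, as the teeth are not nested. Apply (6) to $S,T'$ and cancel. If $S'\subseteq S$, the sets left are $S+i$ and $S+j$. If $T'\subseteq T$, they are $T'-i$ and $T'-j$. Again (7) turns them into singletons.

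*Step 2: nested teeth.* We may now assume that any two teeth are disjoint or nested. Colour $V$ so that the mixed edges are those with odd coefficients in $\Psi$.

Let $(j,S')$ be a tooth containing no other, and put $T'=S'+j$. No other root lies in $T'$. Hence $F$ contains the mixed edges within $S'$ and the unmixed edges of $E(j:S')$. For any partition of a set $X\subsetneq V$ into non-empty parts $X_0,X_1$, we have at $x^*$
$$s(X)+x(X_0:X_1)=s(X_0)+s(X_1)+1\ge1 .$$
Since $\Psi(x^*)<1$, taking $X=S'$ shows that $S'$ has a single colour. Taking $X=T'$ then shows that $j$ has the other colour.

Suppose that $T'$ lies in another tooth. Let $(i,S)$ be the smallest such tooth, and put $T=S+i$. Since $|S|\le3$, any further tooth inside $S$ would meet $T'$, hence contain it, contrary to the choice of $(i,S)$. So no other root lies in $T$.

Let $Y$ be the part of $S$ coloured like $i$, and let $X=S\setminus Y$. Both are non-empty, and $E(j:S')\subseteq E(X:Y)$. The set $F$ contains $E(i:Y)$ and $E(X:Y)\setminus E(j:S')$. Expanding by (3) and using the degree equations on $X$, we obtain
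$$w(i,S)+w(j,S')+x(i:Y)+x(X:Y)-x(j:S')\ \simeq\ x(X:V\setminus T)+2s(Y)+2s(T').$$
We may thus replace the left-hand side by $x(X:V\setminus T)$, which removes both teeth.

*Step 3: the final sum.* When neither reduction applies, the teeth are disjoint. Each body has one colour, its root has the other, and $F$ consists of the mixed edges that lie in no tooth. The number of teeth is odd, because the constant term is odd. It is not 1, since (2) and the subtour constraints would then give $\Psi(x^*)\ge1$. So $\Psi$ is the required comb. □

**Theorem 4.** *If $b\le3$, then $K_{\Sigma_b}=Q_b$. In particular, $\operatorname{xc}(K_{\Sigma_b})=O(n^4)$.*

*Proof.* Lemma 3 and the description in Theorem 1 give $P_{\Sigma_b}\subseteq Q_b$. Since $Q_b$ is a cone with apex $\bar x$, it contains $K_{\Sigma_b}$. The reverse inclusion is part of Theorem 1. □

**Corollary 1.** *For $b\le3$ and $x^*\in P$, the primal separation problem for combs with shapes in $\Sigma_b$ can be solved in polynomial time, with output in that class.*

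*Proof.* We test whether $x^*\in Q_b$ by $O(n^2)$ minimum cut computations. If so, no tight comb of the class is violated. If not, we obtain an inequality (4) that is also violated by $(x^*+\bar x)/2$. After switching, Lemma 3 turns it into a comb with $\Phi(x^*)+\Phi(\bar x)<2$. Since $\Phi(x^*)\ge0$ and $\Phi(\bar x)$ is a positive integer, this comb is tight at $\bar x$ and violated by $x^*$. □

### 4.2 Teeth with five vertices

A body with four vertices can hold two disjoint teeth, and Step 2 then fails. We show that a choice between the large tooth and the two small ones can represent the negation of a Boolean variable.

Let $n\ge19k+14$. Divide $\bar x$ into intervals called *cells*, one of which is the edge $e_0=\{n,1\}$. The tour edges between consecutive cells are *ports*. Each port carries one of the labels $\mathbf 0,\mathbf 1,\ell_1,\ell_1',\dots,\ell_k,\ell_k'$. Starting from the port $\{1,2\}$, the labels are:

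1. three copies of a list of all labels that begins with $\mathbf 1$;
2. the sequence $\ell_1,\mathbf 0,\ell_2,\mathbf 0,\dots,\ell_k,\mathbf 0$;
3. one or more further labels $\mathbf 0$.

In the second part, the cell between $\ell_u$ and the next $\mathbf 0$ has five vertices $v_0,\dots,v_4$ and is called *gadget* $u$. All other cells have two vertices, except that the cell between the last two ports may have three. The third part is chosen to bring the total to $n$.

We need three kinds of tours, all of which contain $e_0$.

- For distinct ports $e,e'$, the tour $x^{ee'}$ results from the 2-opt move that removes them from $\bar x$. A label in a superscript stands for the first port with that label.
- The tour $y^u$ results from reversing $v_1v_2v_3v_4$ in gadget $u$.
- The tour $z^u$ results from removing these four vertices, closing the gap, and inserting the path $v_2v_1v_4v_3$ into the first port labelled $\ell_u'$.

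Let $\mathcal T$ consist of all $y^u$ and all $x^{ee'}$ for which $e$ and $e'$ have equal labels.

We also need one fractional point. Choose a port $\{i,i+1\}$ labelled $\mathbf 0$ and a later port $\{j,j+1\}$ labelled $\mathbf 1$. Let $x^\circ$ equal $\frac12$ on the triangles $\{n,i,i+1\}$ and $\{1,j,j+1\}$. Let it equal 1 on the three paths $1,\dots,i$ and $i+1,\dots,j$ and $j+1,\dots,n$, and 0 elsewhere. Each of these paths joins the two triangles.

The value $x^\circ(\delta(S))$ is the number of split triangles plus the number of cut path edges. Considering whether zero, one or two triangles are split shows that it is at least 2 for $\emptyset\neq S\subsetneq V$. Hence $x^\circ\in P$. Moreover, $\bar x(\delta(S))\le x^\circ(\delta(S))+1$, so $x^\circ(\delta(S))=2$ forces $S$ to be an interval.

An *assignment* $\xi$ maps the labels to $\{0,1\}$, with $\xi(\mathbf 0)=0$ and $\xi(\mathbf 1)=1$. For a port $e$, let $\xi(e)$ be the value of its label. For a comb, write $\sigma=\Phi-1$.

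**Lemma 4.** *Suppose that a tight comb, with teeth of any shapes, has $\sigma(x^\circ)<0$ and $\sigma=0$ on $\mathcal T$. Then $\sigma(x^\circ)=-1$, and there is an assignment $\xi$ such that*
$$\sigma(x^{ee'})\ge2|\xi(e)-\xi(e')|,\qquad \sigma(z^u)\ge2\xi(\ell_u)\big(1+\xi(\ell_u')\big)\tag{8}$$
*for all $e,e',u$. Conversely, for every assignment there is such a comb, with teeth of shapes $(1,1)$ and $(1,4)$, for which all of (8) holds with equality.*

*Proof.* By (2), $\Phi(x^\circ)$ is an integer, so it is 0. Thus all teeth and halves are intervals, and $x^\circ(F)=0$. It follows that $\bar x(F)=1$ and hence that $e_0\in F$. At $\bar x$ and at each tour in $\mathcal T$, every term of (1) other than $x_{e_0}$ must then vanish.

Let $X$ be a tooth or a half. One of the three label lists occupies a subpath of $\bar x$ that avoids both tour edges of $\delta(X)$, and so lies wholly on one side of this cut. If the other side contained a port, the 2-opt move on that port and the equally labelled port of the list would cross the cut four times. This tour is in $\mathcal T$, which is a contradiction. Hence $X$ or its complement lies within a cell.

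Suppose that the complement of a tooth lies within a cell. It contains two other teeth, so the cell is a gadget. The tooth meets more than two cells, so one of its halves is not contained in a cell. The complement of that half must then lie in the same gadget. The half therefore contains both $n$ and $1$, although $e_0$ is mixed. This contradiction shows that every tooth lies within a cell.

Every mixed edge between different cells is thus in $F$. From $\bar x$ we see that no port is mixed, and from $\mathcal T$ that equally labelled ports have equal colours. The triangles of $x^\circ$ show that labels $\mathbf 0$ and $\mathbf 1$ have the colours of $n$ and $1$, which differ. After exchanging colours if necessary, we obtain an assignment $\xi$. Counting the two new edges of $x^{ee'}$ gives the first bound in (8).

The second bound is trivial unless $\xi(\ell_u)=1$. In that case $v_0$ has colour 1 and $v_4$ has colour 0. The vertex $v_1$ also has colour 0, because $y^u$ joins it to the far end of the port following the gadget. The mixed edges $v_0v_1$ and $v_0v_4$ are used by $\bar x$ and $y^u$ respectively, so both lie in a tooth. As teeth are disjoint and teeth and halves are intervals, this tooth is the whole gadget, with root $v_0$.

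At $z^u$, this tooth contributes 1 to (1), and so does the edge that closes the gap. The two insertion edges contribute $2\xi(\ell_u')$. Together with $e_0$, these terms give the second bound.

For the converse, colour the ends of each port according to $\xi$. In gadget $u$, give $v_2$ and $v_3$ the colour $(1-\xi(\ell_u))\,\xi(\ell_u')$. Give all remaining vertices colour 0. Take as teeth:

- the mixed two-vertex cells other than $e_0$;
- the gadgets with $\xi(\ell_u)=1$;
- the pairs $\{v_1,v_2\}$ and $\{v_3,v_4\}$ in each gadget where $v_2$ has colour 1.

The tour $\bar x$ has $p+1$ mixed edges, and the vertices $1,i,j,n$ have colours $1,0,1,0$. So $p$ is odd and at least 3.

All terms of (1) vanish at $x^\circ$, and only $x_{e_0}$ survives at $\bar x$ and on $\mathcal T$. At $x^{ee'}$, and at $z^u$ when $\xi(\ell_u)=1$, the only further non-zero terms are those counted above. When $\xi(\ell_u)=0$, the tour $z^u$ keeps every tooth intact and none of its new edges is mixed. Thus (8) holds with equality. □

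**Theorem 5.** *If $(1,4)\in\Sigma$, then $\operatorname{xc}(K_\Sigma)=2^{\Omega(n)}$ and $\operatorname{sxc}(K_\Sigma)=2^{\Omega(n^{2/13})}$.*

*Proof.* Take $k=\lfloor(n-14)/19\rfloor$. Call an assignment *consistent* if $\xi(\ell_u')=1-\xi(\ell_u)$ for all $u$, and identify it with the vector $\zeta\in\{0,1\}^k$ given by $\zeta_u=\xi(\ell_u)$.

Let $f$ be a polynomial of degree at most two that is non-negative on $\{0,1\}^k$. On consistent assignments, the functions $|\xi(e)-\xi(e')|$ include
$$1,\quad \zeta_u,\quad 1-\zeta_u,\quad |\zeta_u-\zeta_v|,\quad 1-|\zeta_u-\zeta_v| .$$
Since $2\zeta_u\zeta_v=\zeta_u+\zeta_v-|\zeta_u-\zeta_v|$, there are numbers $c\ge0$ and $\mu_{ee'}\ge0$ such that
$$f(\zeta)+c=\sum_{e,e'}2\mu_{ee'}|\xi(e)-\xi(e')|$$
for all consistent assignments. Put $\lambda=(6k+1)c$, write $[x]=x-\bar x$, and define
$$x^f=\bar x+\lambda[x^\circ]+\lambda\sum_{x\in\mathcal T}[x]+c\sum_{u=1}^k\Big(2[z^u]+3[x^{\ell_u\mathbf 1}]+[x^{\ell_u'\mathbf 1}]\Big)+\sum_{e,e'}\mu_{ee'}[x^{ee'}].$$
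This point lies in $\bar x+\operatorname{cone}(P-\bar x)$. We claim that it satisfies every tight comb, and hence lies in $K_\Sigma$.

For a tight comb, $\sigma(x^f)$ is obtained by dropping $\bar x$ and replacing each $[x]$ by $\sigma(x)$. Here $\sigma(x^\circ)\ge-1$, and $\sigma$ is a non-negative even integer at every tour. So $\sigma(x^f)\ge0$ unless the hypotheses of Lemma 4 hold.

If they hold, let $\xi$ be the assignment from that lemma, and put $\alpha=\xi(\ell_u)$ and $\beta=\xi(\ell_u')$. By (8), the $u$th expression in large parentheses contributes at least
$$4\alpha(1+\beta)+6(1-\alpha)+2(1-\beta).$$
This equals 6 if $\alpha\ne\beta$ and 8 otherwise. If $\xi$ is inconsistent, then
$$\sigma(x^f)\ge-\lambda+(6k+2)c\ge0.$$
If it is consistent, then
$$\sigma(x^f)\ge-\lambda+6kc+f(\zeta)+c=f(\zeta)\ge0 .$$
This proves the claim.

Finally, the comb that Lemma 4 associates with $\zeta$ has shapes in $\Sigma$ and does not depend on $f$. Its slack at $x^f$ is exactly $f(\zeta)$. Apply Lemma 1 and (F2). □

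Every tooth in the last set of combs meets the handle in a single vertex, so the same proof applies to the cone defined by Chvátal combs.

## 5 Conclusion

Knowing a tour allows all the simple comb inequalities tight at it to be imposed by one linear program of polynomial size. The smallest tooth that is not simple already makes this impossible, whatever other valid inequalities are added and even if semidefinite constraints are permitted. Among simple combs, passing to a superclass is unnecessary when teeth have at most four vertices, and saves an exponential factor once five are allowed.

Our lower bounds concern formulations that depend on $\bar x$ but not on the costs or on the point to be separated. They do not rule out a polynomial-time primal separation algorithm for a superclass of all combs. The exponential bounds for linear formulations are best possible up to the constant in the exponent, but we have not determined the true growth rate in Theorem 3.
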